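# Decoupled Constrained Bayesian Optimization at the Price of the Cheapest Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating an objective and its constraints separately should let an optimizer pay only for the evaluations that its problem needs. We determine how far this is possible. Consider a finite domain, $m$ constraints, Gaussian noise, arbitrary known evaluation costs, and functions that each have a known norm bound for an arbitrary kernel. Let $\Gamma$ be the cost of the cheapest allocation of queries with which someone who already knows the functions could certify the answer, against alternatives whose norms may be larger by a constant factor. We give an algorithm that errs with probability at most $\delta$ and, on every instance with $\Gamma\ge1$, has expected cost $O(\Gamma\log(1/\delta))+\tilde O((m+1)\Gamma+W)$. Here $W$ is an instance-independent start-up cost, and the hidden constants are absolute. The first term is necessary on every instance for procedures that are valid against those alternatives. The factor $m$ is necessary on some instances for all costs and all strictly positive definite kernels. In contrast, querying only at the optimistic maximizer can cost an unbounded multiple of $\Gamma$.

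## 1 Introduction

Design problems in engineering and machine learning often involve an objective and several constraints that are available only through noisy experiments. *Bayesian optimization* (BO) chooses these experiments sequentially with *Gaussian process* (GP) models. The experiments can differ greatly in price: one constraint may need a quick simulation, while the objective needs a physical prototype. This motivates *decoupled queries*, which evaluate one function at a time (Gelbart et al., 2014).

Several acquisition functions handle decoupled queries, including ones based on entropy search (Hernández-Lobato et al., 2016) and the knowledge gradient (Wang Lin et al., 2025). Nguyen et al. (2024) introduce the myopic algorithm UCB-D and bound its regret by the maximum information gain. Zhang et al. (2023) obtain a related guarantee for estimating the optimal value. However, these are worst-case bounds. The experiments of Nguyen et al. (2024) suggest that the real benefit of decoupling lies in adapting to the instance, and their Remark 3.4 proposes a cost-aware rule. Their analysis covers neither point.

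Instance-wise guarantees are better understood in pure exploration. Asymptotically optimal methods exist as the error probability $\delta$ tends to zero (Garivier and Kaufmann, 2016; Degenne et al., 2019). This includes independent arms with costs (Kanarios et al., 2024) or with separately tested constraints (Cai and Kandasamy, 2025). At a fixed $\delta$, experimental design gives instance-dependent bounds for unconstrained linear and kernel models (Fiez et al., 2019; Camilleri et al., 2021). It also covers linear constraints when the objective is known or the feedback is coupled (Lindner et al., 2022; Camilleri et al., 2022).

Decoupling adds two obstacles. First, an input can be ruled out by any of several functions, and the learner does not know which will do so cheaply. Second, ruling it out by its objective value requires a better feasible input, which may itself be expensive to find. This leaves the following question: can one algorithm, for all kernels and costs, spend nearly as little as a strategy that knows the functions and only has to prove its answer?

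In this paper, we answer the question up to logarithmic factors, a start-up cost and a constant slack in the norm bound. Sec. 2 defines the certificate cost $\Gamma$, a statistical counterpart of the cheapest proof in the priced-information model of Charikar et al. (2002). For approximate optimization, a certificate covers a shortlist of near-optimal inputs. Sec. 3 gives an algorithm whose cost is about $\Gamma(\log(1/\delta)+m\cdot\mathrm{polylog})$ (Theorem 3.6). To our knowledge, it is the first guarantee for decoupled constrained BO that is competitive instance by instance. Its main tool is a myopic rule whose stopping condition controls every competing allocation at once (Lemma 3.1). Sec. 4 shows that both terms are needed, and that neither the shortlist nor the norm slack can simply be dropped. It also shows that no choice of function query gives UCB-D such a guarantee.

## 2 Decoupled Constrained Optimization and Certificate Cost

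Let $\mathcal X$ be a set of $N\ge2$ inputs, $f$ the objective, and $\mathcal C$ a set of $m$ constraints with known thresholds $\lambda_c$. Write $\mathcal F=\{f\}\cup\mathcal C$ and $M=m+1$. An input $x$ is *$\eta$-feasible* if $c(x)\ge\lambda_c-\eta$ for all $c\in\mathcal C$, and *feasible* if this holds with $\eta=0$. The goal is to maximize $f$ over the feasible inputs.

A query $(h,x)\in\mathcal F\times\mathcal X$ returns $h(x)$ plus independent $\mathcal N(0,\sigma_h^2)$ noise, with $\sigma_h>0$ known. It has a known cost $\ell_h(x)\ge1$.

**Function model.** Each $h$ lies in the *reproducing kernel Hilbert space* $\mathcal H_h$ of its own known kernel $k_h$ on $\mathcal X$. Thus $h(x)=\langle\phi_h(x),h\rangle$ with $\phi_h(x)=k_h(x,\cdot)$, and $\dim\mathcal H_h\le N$. An *instance* is a tuple $\theta=(h)_{h\in\mathcal F}$. Let $\Theta_R$ be the set of tuples whose components all have norm at most $R$. We assume $\theta\in\Theta_1$, since other norm bounds can be absorbed into the kernels.

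**Solutions.** For $\epsilon\ge0$, an input $x$ is an *$\epsilon$-solution* if

$$c(x)>\lambda_c-\epsilon\ \text{ for all }c\in\mathcal C,\qquad\text{and no feasible }y\ne x\text{ has }f(y)\ge f(x)+\epsilon. \tag{1}$$

For $\epsilon>0$ and a feasible problem, this says that the instantaneous regret of Nguyen et al. (2024) is below $\epsilon$. A $0$-solution is a unique, strictly feasible optimum.

An algorithm is *$\delta$-sound on $\Theta_R$* if, on each instance in $\Theta_R$, the probability that it returns an input that is not an $\epsilon$-solution is at most $\delta$. A run that never returns has infinite cost. Throughout, $0<\delta\le1/8$.

**Certificates.** An *allocation* $w$ assigns a real number $w_h(x)\ge0$ of samples to each query. For a tuple $g=(g_h)$, define

$$\ell(w)=\sum_{h,x}w_h(x)\ell_h(x),\qquad \|g\|_w^2=\sum_{h,x}\frac{w_h(x)g_h(x)^2}{\sigma_h^2},\qquad A_h(w)=\sum_x\frac{w_h(x)}{\sigma_h^2}\phi_h(x)\phi_h(x)^\top .$$

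The quantity $\|g\|_w^2/2$ is the Kullback–Leibler (KL) divergence between the data generated by $\theta$ and by $\theta+g$. We say that $w$ *certifies* a statement at $\theta$ if the statement is true in $\theta+g$ for every $g\in\Theta_8$ with $\|g\|_w<1$.

A *shortlist claim* is specified by a level $\eta\in\{0,\epsilon/2\}$, a set $G\subseteq\mathcal X$, and an anchor $a\in G$ that is $\eta$-feasible in $\theta$. It asserts two things:

- **(C1)** Every input in $G$ is an $\epsilon$-solution.
- **(C2)** Every $\eta$-feasible input outside $G$ has a smaller objective value than $a$.

The *certificate cost* is

$$\Gamma_\epsilon(\theta)=\inf\{\ell(w):\ w\text{ certifies some shortlist claim at }\theta\}. \tag{2}$$

For $\epsilon=0$, a true claim says exactly that the optimum is a $0$-solution. Hence $\Gamma_0$ is a cost-weighted version of the characteristic time of best-arm identification. Also, $\Gamma_\epsilon\le\Gamma_0$. App. A proves the next two statements, the first of which is standard.

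**Lemma 2.1.** *Let $\theta\in\Theta_1$. Suppose a procedure accepts a given shortlist claim with probability at least $1-\delta$ on $\theta$, and with probability at most $\delta$ on every instance in $\Theta_9$ where the claim is false. Then its expected cost on $\theta$ is at least $2\Gamma_\epsilon(\theta)\log\frac1{2.4\delta}$. In particular, for $\epsilon=0$ this bound applies to every algorithm that is $\delta$-sound on $\Theta_9$, even one tailored to $\theta$.*

**Proposition 2.2.** *Let $\epsilon>0$ and let the problem be feasible. Let $a$ maximize $f$ over the $(\epsilon/2)$-feasible inputs, and let $G$ consist of the $(3\epsilon/4)$-feasible inputs with $f(x)\ge f(a)-\epsilon/4$. Define*

$$e_h(x)=9\big(\phi_h(x)^\top(I+A_h(w))^{-1}\phi_h(x)\big)^{1/2},$$

*which is nine GP posterior standard deviations under $w$. Then $\Gamma_\epsilon\le\ell(w)$ whenever both of the following hold:*

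1. *For $x\in G$, we have $e_f(x)\le\epsilon/16$ and $e_c(x)\le\max\{\epsilon/16,\ c(x)-\lambda_c\}$ for all $c$.*
2. *For $x\notin G$, either $e_f(x)<f(a)-f(x)-\epsilon/16$, or $e_c(x)<\lambda_c-\epsilon/2-c(x)$ for some $c$.*

A certificate therefore needs high accuracy only at near-optimal inputs, and there only for the objective and the nearly active constraints. Elsewhere, one function suffices, measured at the scale of its gap. This is the pattern seen in the experiments of Nguyen et al. (2024). Both conditions hold if $e_h\le\epsilon/16$ everywhere, so $\Gamma_\epsilon$ is at most the cost of learning all functions to that accuracy.

**Start-up cost.** Fix an integer allocation $D$ such that

$$\phi_h(x)^\top(I+A_h(D))^{-1}\phi_h(x)\le\sigma_h^2\quad\text{for all }h,x. \tag{3}$$

Let $W=\ell(D)$, and let $W_h$ be the part spent on $h$. This cost does not depend on $\theta$, $\epsilon$ or $\delta$. If $k_h(x,x)\le\sigma_h^2$ everywhere, we take $W=0$. In general, one can query inputs whose posterior variance exceeds $\sigma_h^2$ until none remains. Each such query gains at least $\frac12\log2$ nats, so their number $T$ is at most three times the maximum information gain $\gamma_{h,T}$.

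## 3 Optimization at the Price of a Certificate

The algorithm works with a guess $\Gamma\ge1$ of the certificate cost, which it doubles until it succeeds. For each guess it searches for candidates, plans a certificate for one of them, and tests that candidate. Set

$$\beta=A_0\log(N+M),\qquad b=2^{18}\beta\,\Gamma, \tag{4}$$

where $A_0\ge1$ is an absolute constant fixed in App. E. We have not optimized any constant.

### 3.1 Input and Function Queries

A *target* for $h$ is a vector $v\in\mathcal H_h$, representing the unknown number $\langle v,h\rangle$. Examples are a function value and a difference of two values. Given observations $y_i$ at inputs $z_i$, define

$$V=\beta I+\sum_i\frac{\phi_h(z_i)\phi_h(z_i)^\top}{\sigma_h^2},\qquad \mu(v)=v^\top V^{-1}\sum_i\frac{\phi_h(z_i)y_i}{\sigma_h^2},\qquad s(v)^2=v^\top V^{-1}v .$$

Here $\mu$ and $s^2$ are the posterior mean and variance under the GP prior with kernel $k_h/\beta$. For a finitely supported distribution $\pi$ over targets, the acquisition function is

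$$\alpha_h(z)=\mathbb E_{v\sim\pi}\ \frac{(v^\top V^{-1}\phi_h(z))^2}{s(v)^2\,\big(\sigma_h^2+s(\phi_h(z))^2\big)}, \tag{5}$$

where $v=0$ contributes zero. It is the average squared correlation between a target and the next observation.

> **Algorithm 1: LEARN$(h,\pi)$**
> 1. Start with no data, and make the queries that $D$ prescribes for $h$.
> 2. While $\max_z\alpha_h(z)/\ell_h(z)>1/b$, query $h$ at a maximizer and update $V$.
> 3. Return the estimate $\mu_h=\mu$ and the width $\omega_h=2\sqrt\beta\,s$.

Running LEARN for all functions amounts to choosing the pair $(h,z)$ with the largest $\alpha_h(z)/\ell_h(z)$ until no pair exceeds $1/b$. No comparison between the units of different functions is involved. App. B proves the following lemma.

**Lemma 3.1.** *Let $\|h\|\le1$.*

1. *The queries of LEARN do not depend on its observations. They cost at most $W_h+2b\log(2b)$.*
2. *For each $v$, we have $|\mu_h(v)-\langle v,h\rangle|\le\omega_h(v)$ with probability at least $1-2e^{-\beta/2}$.*
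3. *There are functions $g_v\in\mathcal H_h$ with $\|g_v\|\le2$ and $\langle v,g_v\rangle=\omega_h(v)$ such that*
$$\mathbb E_{v\sim\pi}\,g_v(z)^2/\sigma_h^2\le8\beta\,\ell_h(z)/b\quad\text{for every }z\in\mathcal X.$$

We identify $g_v$ with the tuple whose other components are zero. If LEARN is run once for each $h$, with distribution $\pi_h$, then part 3 and (4) give

$$\sum_{h\in\mathcal F}\mathbb E_{v\sim\pi_h}\|g_v\|_w^2\le2^{-15}\qquad\text{for every allocation }w\text{ with }\ell(w)\le\Gamma. \tag{6}$$

Inequality (6) drives the analysis. The perturbation $g_v$ moves its target by a full confidence width, yet any allocation of cost $\Gamma$ fails to detect it for most targets. What LEARN leaves unresolved is therefore mostly unresolved by the unknown certificate too.

**Remark 3.2 (Active learning perspective).** A squared correlation $q$ corresponds to mutual information $-\frac12\log(1-q)$. Thus (5) is a first-order form of the mean marginal information gain of MacKay (1992), also studied by Hübotter et al. (2024). Bogunovic et al. (2016) analyse a related cost-aware variance reduction rule under a submodularity assumption, which we do not need. The use of fresh nonadaptive data in part 2 follows Vakili et al. (2021) and Li and Scarlett (2022).

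### 3.2 Optimistic Search

The search does not wait for a provably feasible input before discarding others. It removes a fixed fraction of the inputs in each round, as in sequential halving (Karnin et al., 2013), and ranks them optimistically.

SEARCH$(\eta)$ starts from $S=\mathcal X$ and repeats the following round until $|S|=1$.

1. For each constraint $c$, run LEARN with target $\phi_c(x)$, where $x$ is uniform on $S$. Run LEARN for $f$ with target $\phi_f(x)-\phi_f(y)$, where $(x,y)$ is uniform on $S^2$.
2. Abbreviating $\phi_h(x)$ to $x$ inside $\mu_h$ and $\omega_h$, form the optimistic feasible region
$$O=\{x\in S:\ \mu_c(x)+\omega_c(x)\ge\lambda_c-\eta\ \text{ for all }c\}.$$
3. Let $d(x,y)=\omega_f(\phi_f(x)-\phi_f(y))$. Let $\rho(x)$ be the smallest radius such that more than half of the points $y\in S$ satisfy $d(x,y)\le\rho(x)$.
4. Set $U(x)=\mu_f(x)+\rho(x)$ on $O$, and $U(x)=-\infty$ on $S\setminus O$. Remove the $\lceil|S|/16\rceil$ inputs with the lowest scores.

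The procedure returns, as *candidates*, 64 independent uniform draws from every set $S$ that occurs, including the first and the last.

The usual exploration bonus would not suffice here, because a certificate may determine differences of $f$ without determining its values. The median radius $\rho$, a device from robust estimation (Hsu and Sabato, 2016), turns pairwise widths into a bonus for each input. App. C proves the following lemma.

**Lemma 3.3.** *Suppose an allocation of cost at most $\Gamma$ certifies the claim $(\eta,G,a)$. Consider a round of SEARCH$(\eta)$ in which the confidence intervals hold for all targets. If $a\in S$ and $|S\cap G|<|S|/16$, then $a$ is not removed.*

### 3.3 Estimating a Certificate

By (1), a candidate $\hat x$ is an $\epsilon$-solution exactly when all of the following *objections* are false:

- For each $y\ne\hat x$: $y$ is feasible and $f(y)-f(\hat x)\ge\epsilon$.
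- For each $c\in\mathcal C$: $-c(\hat x)\ge\epsilon-\lambda_c$.

There are fewer than $N+M$ objections. Each objection $o$ has the form "$\langle v_{o,h},h\rangle\ge t_{o,h}$ for all $h\in\mathcal F$", where $v_{o,h}=0$ and $t_{o,h}=0$ for functions that it does not involve. Given numbers $\zeta_{o,h}\ge0$ that estimate by how much these inequalities fail, define

$$J_o(w)=\min\{\|g\|_w^2:\ g\in\Theta_2,\ \langle v_{o,h},g_h\rangle\ge\zeta_{o,h}\text{ for all }h\}, \tag{7}$$

with $\min\emptyset=\infty$. This function is concave in $w$ and nondecreasing in $\zeta$.

PLAN$(\hat x)$ learns the gaps $\zeta$ and an allocation together, by boosting (Freund and Schapire, 1997). It starts with $\zeta=0$ and the uniform distribution $\pi_1$ on objections. For $r=1,\dots,R$, with $R=\lceil7\log_2(N+M)\rceil$, it does the following.

1. For each $h$, run LEARN with target $v_{o,h}$, where $o\sim\pi_r$.
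2. Replace each $\zeta_{o,h}$ by $\max\{\zeta_{o,h},\ t_{o,h}-\mu_h(v_{o,h})-\omega_h(v_{o,h})\}$.
3. Let $w_r$ maximize the concave function $\mathbb E_{o\sim\pi_r}\min\{1,4J_o(w)\}$ subject to $\ell(w)\le\Gamma$.
4. Set $p_r(o)=\min\{1,4J_o(w_r)\}$ and $\pi_{r+1}(o)\propto\pi_r(o)2^{-p_r(o)}$.

Let $\bar w=R^{-1}\sum_rw_r$. The plan *succeeds* if, with the final gaps, $J_o(\bar w)\ge1/16$ for every $o$. App. D proves the following lemma.

**Lemma 3.4.** *Suppose an allocation of cost at most $\Gamma$ certifies a claim with $\hat x\in G$. If the confidence intervals hold for all targets in PLAN$(\hat x)$, then the plan succeeds.*

### 3.4 Final Test and Cost Guarantee

Only the last stage depends on $\delta$. This separation of exploration from verification follows Karnin (2016) and Chen et al. (2017). Given a successful plan and a level $\delta'\in(0,1)$, set

$$u=\log\frac{100(N+M)}{\delta'},\qquad\tau=\lceil8\log(100NM)\rceil,\qquad\kappa=256u+128\tau M.$$

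Round each entry of $\kappa\bar w$ up or down, independently and without bias. Add $\tau D$, and call the resulting integer allocation $n$. For each objection, define two compact convex sets:

$$H_o^0=\{\theta'\in\Theta_1:\ o\text{ is true in }\theta'\},$$
$$H_o^1=\{\theta'\in\Theta_1:\ \langle v_{o,h},\theta'_h\rangle\le t_{o,h}-\zeta_{o,h}\text{ whenever }\zeta_{o,h}>0\}.$$

TEST dismisses every objection with $H_o^0=\emptyset$. It gives up if any remaining objection has $H_o^1=\emptyset$, or if its two sets are at $\|\cdot\|_n$-distance less than $\sqrt{8u}$.

Otherwise, TEST collects fresh samples according to $n$. For each remaining $o$, it takes a closest pair $(\theta^0,\theta^1)\in H_o^0\times H_o^1$, and dismisses $o$ if the data are more likely under $\theta^1$ than under $\theta^0$. This is the classical test between convex hypotheses (see Goldenshluger et al., 2015). TEST *accepts* if all objections are dismissed.

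**Lemma 3.5.** *Let $\theta\in\Theta_1$, and condition on a successful plan. The expected cost of TEST is at most $\kappa\Gamma+\tau W$. If $\hat x$ is not an $\epsilon$-solution, TEST accepts with probability at most $\delta'$. If the confidence intervals of the plan hold, it accepts with probability at least $0.98$.*

> **Algorithm 2**
>
> For epochs $i=1,2,\dots$, with $\Gamma=2^i$:
> 1. Collect the candidates of SEARCH$(0)$ and SEARCH$(\epsilon/2)$.
> 2. Run PLAN on the candidates until a plan succeeds. If none does, go to the next epoch.
> 3. Run TEST on that plan with $\delta'=\delta/(2i^2)$. If it accepts, return the candidate.

App. E proves Lemma 3.5 and our main result.

**Theorem 3.6.** *In the setting of Sec. 2, for all kernels, all costs and every $\epsilon\ge0$, Algorithm 2 is $\delta$-sound on $\Theta_1$. On every $\theta\in\Theta_1$ with $\Gamma_\epsilon=\Gamma_\epsilon(\theta)<\infty$, its expected cost is at most*

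$$K\Big[(1+\Gamma_\epsilon)\Big(\log\frac1\delta+(m+1)\Lambda^4\Big)+W\Lambda^3\Big],\qquad\Lambda=\log(N+M+\Gamma_\epsilon), \tag{8}$$

*where $K$ is an absolute constant.*

Suppose $\Gamma_\epsilon\ge\max\{1,W\}$. Then (8) is within a factor $O(1+(m+1)\Lambda^4/\log(1/\delta))$ of the instance-wise lower bound in Lemma 2.1. It is within an absolute constant once $\log(1/\delta)\ge(m+1)\Lambda^4$. The kernels, gaps and cost ratios enter this factor only through $\log\Gamma_\epsilon$.

## 4 Lower Bounds

The results of this section are proved in App. F. The first shows that the dependence on $m$ and $\delta$ in (8) cannot be improved, apart from the factor $\Lambda^4$. It applies to squared exponential and Matérn kernels, among others. It is the noisy analogue of the fact that finding one false bit among $m$ can cost $m$ times as much as exhibiting it.

**Theorem 4.1.** *Let $\epsilon=0$, $m\ge1$ and $\lambda_c=0$ for all $c$. Fix any strictly positive definite kernels, noise levels and costs. For every sufficiently large $L$ and every algorithm that is $\delta$-sound on $\Theta_1$, there is an instance in $\Theta_1$ with $L\le\Gamma_0\le2L$ on which the expected cost is at least*

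$$\Gamma_0\cdot\max\Big\{\frac m{64},\ \frac14\log\frac1{2.4\delta}\Big\}.$$

The second result explains why (2) involves a shortlist and an enlarged norm bound. Without either feature, the best possible ratio can be linear in $N$.

**Proposition 4.2.** *There are $N$ instances in $\Theta_1$, with one constraint, unit costs and $W=0$, such that for each $\epsilon\in[0,1/4]$, every algorithm that is $\delta$-sound on $\Theta_1$ has expected cost at least $N/8$ on one of them. Yet on each of them:*

1. *Two queries certify that the optimum is a $\frac14$-solution.*
2. *One hundred queries certify that it is a $0$-solution, if only alternatives in $\Theta_1$ are considered.*

The last result concerns the input rule of UCB-D. It holds for every rule for choosing the function. The example adapts the informative-arm construction from linear bandits (Soare et al., 2014; Lattimore and Szepesvári, 2017).

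**Proposition 4.3.** *Let $\epsilon=0$. For each $\xi\in(0,1)$, there is an instance with three inputs, one constraint, unit costs, $W=0$ and $\Gamma_0\le8$ with the following property. Suppose an algorithm is $\delta$-sound on $\Theta_1$, and always queries at a maximizer of a zero-prior-mean GP upper confidence bound of $f$ over the optimistic feasible region. If its confidence bounds hold at all times with probability at least $1-\delta$, then its expected cost is at least $3/(8\xi^2)$.*

On these instances, Algorithm 2 has expected cost $O(\log(1/\delta))$, uniformly in $\xi$.

## 5 Conclusion

We have shown that, up to logarithmic factors and a start-up cost, decoupled constrained BO can be solved for $m+\log(1/\delta)$ times the cost of the cheapest certificate. This multiplier is optimal in the worst case. The search needs only a myopic GP acquisition function and an optimistic ranking, and the verification adds convex programs.

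The guarantee concerns the cost of returning a solution, not cumulative regret. Its constants are large, and we make no empirical claims. Kernels that correlate different functions, and the smallest admissible norm slack, remain open.

## A Proofs of Lemma 2.1 and Proposition 2.2

We use the following change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Consider a procedure with finite expected query counts $w$ under $\theta$. If an event determined by its run has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta+g$, then

$$\tfrac12\|g\|_w^2\ge\log\frac1{2.4\delta}. \tag{9}$$

**Lemma 2.1.** We may assume the expected cost is finite. If $g\in\Theta_8$ makes the claim false, then $\theta+g\in\Theta_9$, so (9) applies. Hence $w/(2\log\frac1{2.4\delta})$ certifies the claim. The expected cost is $\ell(w)$, which gives the bound. For $\epsilon=0$, treat returning the optimum of $\theta$ as acceptance. ∎

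**Proposition 2.2.** Let $g\in\Theta_8$ with $\|g\|_w<1$, and use primes for the functions of $\theta+g$. Cauchy–Schwarz in the norm defined by $I+A_h(w)$ gives $|g_h(x)|\le\frac{\sqrt{65}}9e_h(x)\le e_h(x)$. Take $\eta=\epsilon/2$. Since $a\in G$, conditions 1 and 2 give (C2).

For (C1), let $x\in G$. Condition 1 gives $c'(x)\ge\lambda_c-13\epsilon/16$ for all $c$, and $f'(x)\ge f(a)-5\epsilon/16$. Now let $y$ be feasible in $\theta+g$.

- If $y\notin G$, then (C2) gives $f'(y)<f'(a)\le f(a)+\epsilon/16$.
- If $y\in G$, then each constraint violated by $y$ in $\theta$ has $e_c(y)\le\epsilon/16$. So $y$ is $(\epsilon/16)$-feasible in $\theta$. Hence $f(y)\le f(a)$ and $f'(y)\le f(a)+\epsilon/16$.

In both cases $f'(y)-f'(x)\le3\epsilon/8<\epsilon$. ∎

## B Proof of Lemma 3.1

We drop the subscript $h$ from $\phi$, $\sigma$, $\ell$ and $\alpha$.

**Part 1.** The function (5) depends only on the queried inputs, so the queries do not depend on the observations.

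Let $V_0$ be the value of $V$ after the start-up queries, and $V_T$ its value after $T$ further queries. By (3) and $\beta\ge1$, we have $\phi(z)^\top V_0^{-1}\phi(z)\le\sigma^2$ for every $z$. Equivalently, $\phi(z)\phi(z)^\top/\sigma^2\preceq V_0$. Therefore $V_T\preceq(1+T)V_0$, and

$$s_T(v)^2\ge s_0(v)^2/(1+T).$$

By the Sherman–Morrison formula, a query at $z$ multiplies $s(v)^2$ by $1-q$, where $q$ is the ratio inside (5). Since $-\log(1-q)\ge q$, the query increases

$$\mathbb E_{v\sim\pi}\big[\mathbf 1_{v\ne0}\log(s_0(v)^2/s(v)^2)\big]$$

by at least $\alpha(z)>\ell(z)/b$. Let $Q$ be the cost of the first $T$ further queries. As $T\le Q$,

$$Q\le b\log(1+Q)\le b\Big(\log(2b)+\frac{1+Q}{2b}-1\Big).$$

Since $b\ge1$, this gives $Q\le2b\log(2b)$. In particular, the loop ends.

**Part 2.** Since $V\succeq\beta I$,

$$\|V^{-1}v\|\le s(v)/\sqrt\beta. \tag{10}$$

The design is deterministic, so $\mu(v)-\langle v,h\rangle$ is Gaussian. Its mean is $-\beta\langle V^{-1}v,h\rangle$, of absolute value at most $\sqrt\beta\,s(v)$ by (10). Its variance is $v^\top V^{-1}(V-\beta I)V^{-1}v\le s(v)^2$. The Gaussian tail bound gives the claim.

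**Part 3.** Use the final $V$. Set $g_0=0$ and, for $v\ne0$,

$$g_v=2\sqrt\beta\,V^{-1}v/s(v).$$

Then $\langle v,g_v\rangle=2\sqrt\beta\,s(v)$, and $\|g_v\|\le2$ by (10). At termination, $\alpha(z)\le\ell(z)/b$ and $s(\phi(z))^2\le\sigma^2$ for every $z$. Hence

$$\mathbb E_{v\sim\pi}\,g_v(z)^2=4\beta\big(\sigma^2+s(\phi(z))^2\big)\alpha(z)\le8\beta\sigma^2\ell(z)/b.\qquad∎$$

## C Proof of Lemma 3.3

Let $w$ be the certificate and $n=|S|$. Since $a\in S\cap G$, we have $n>16$. The anchor is $\eta$-feasible and the intervals hold, so $a\in O$. It suffices to find at least $n/16$ inputs whose scores are strictly below $U(a)$. If $|S\setminus O|\ge n/16$, we are done, so assume otherwise.

**Step 1: most perturbations are undetectable.** Let $g^x$ be the tuple with zero $f$-component whose $c$-component is the function of Lemma 3.1(3) for the target $\phi_c(x)$. Let $g^{xy}$ be the function for the target $\phi_f(x)-\phi_f(y)$. By (6), for independent uniform $x,y\in S$,

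$$\mathbb E\|g^x\|_w^2+\mathbb E\|g^{xy}\|_w^2\le2^{-15}.$$

Call $y$ a *bad partner* of $x$ if $\|g^{xy}\|_w>1/8$. By Markov's inequality, at most a $2^{-11}$ fraction of inputs have $\|g^x\|_w>1/4$. At most a $2^{-9}$ fraction of pairs are bad, so at most a $2^{-5}$ fraction of inputs have more than $n/16$ bad partners.

Let $Z$ consist of the inputs $x\in O\setminus G$ with $\|g^x\|_w\le1/4$ and at most $n/16$ bad partners. Then $|Z|>13n/16$.

**Step 2: widths are small relative to gaps.** Write $\Delta_x=f(a)-f(x)$. Take $x,y\in Z$ with $\|g^{xy}\|_w\le1/8$, and let $z\in\{x,y\}$. Consider the two perturbations

$$g=2g^z\pm4g^{xy}.$$

The two summands act on different functions. Hence $g\in\Theta_8$ and $\|g\|_w^2\le\frac4{16}+\frac{16}{64}<1$, so (C2) holds in $\theta+g$.

In that instance $z$ is $\eta$-feasible, because

$$c(z)+2\omega_c(z)\ge\mu_c(z)+\omega_c(z)\ge\lambda_c-\eta\quad\text{for all }c.$$

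As $z\notin G$, applying (C2) with both signs gives $4|g^{xy}(z)-g^{xy}(a)|<\Delta_z$. Using this for $z=x$ and $z=y$, we obtain

$$d(x,y)=g^{xy}(x)-g^{xy}(y)<\frac{\Delta_x+\Delta_y}4. \tag{11}$$

**Step 3: the anchor outranks the inputs with the largest gaps.** Let $Y$ consist of $\lceil n/16\rceil\le n/8$ inputs of $Z$ with the largest values of $\Delta$, and fix $x\in Y$. More than $(13-2-1)n/16>n/2$ inputs $y\in Z\setminus Y$ are not bad partners of $x$. Each has $\Delta_y\le\Delta_x$, so (11) gives $d(x,y)<\Delta_x/2$. Therefore $\rho(x)<\Delta_x/2$.

The ball of radius $\rho(a)$ around $a$ and the ball of radius $\rho(x)$ around $x$ each contain more than half of $S$, so they intersect. Since $d$ satisfies the triangle inequality, $d(a,x)\le\rho(a)+\rho(x)$. The confidence interval for $f(a)-f(x)$ now gives

$$U(a)-U(x)\ge\Delta_x-d(a,x)+\rho(a)-\rho(x)\ge\Delta_x-2\rho(x)>0.$$

This holds for every $x\in Y$. ∎

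## D Proof of Lemma 3.4

Let $w$ be the certificate and fix a round $r$. Let $g^o$ be the tuple of functions that Lemma 3.1(3) provides in this round for the targets $v_{o,h}$. By (6), the objections with $\|g^o\|_w\le1/4$ have $\pi_r$-mass at least $1/2$.

Fix such an objection, and let $g$ be feasible in (7) for the gaps updated in this round. Then $g'=g+2g^o$ lies in $\Theta_6$. For each $h$, writing $v=v_{o,h}$,

$$\langle v,h+g'_h\rangle\ge\langle v,h\rangle+\big(t_{o,h}-\mu_h(v)-\omega_h(v)\big)+2\omega_h(v)\ge t_{o,h}.$$

Thus $o$ is true in $\theta+g'$, so (C1) fails there. Since $w$ is a certificate, $\|g'\|_w\ge1$, and hence $\|g\|_w\ge1/2$. This proves $J_o(w)\ge1/4$, which also holds if (7) has no feasible point.

The allocation $w$ is admissible in step 3 of PLAN, so $\mathbb E_{o\sim\pi_r}p_r(o)\ge1/2$.

Give each objection the unnormalized weight $2^{-\sum_{r'\le r}p_{r'}(o)}$ after round $r$. Since $2^{-p}\le1-p/2$ on $[0,1]$, each round multiplies the total weight by at most $3/4$. For every $o$, it follows that

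$$\sum_{r=1}^Rp_r(o)\ge R\log_2(4/3)-\log_2(N+M)\ge R/4.$$

The gaps only increase, so the final $J_o$ satisfies $J_o(w_r)\ge p_r(o)/4$ for all $r$. Concavity gives $J_o(\bar w)\ge1/16$. ∎

## E Proofs of Lemma 3.5 and Theorem 3.6

**Lemma 3.5.** The rounding is unbiased and $\ell(\bar w)\le\Gamma$, which gives the cost bound.

*Soundness.* Condition on $n$, and suppose TEST does not give up. Divide each observation by its noise level. The data are then a Gaussian vector with identity covariance, and the Euclidean distance between the mean vectors of two instances is their $\|\cdot\|_n$-distance.

By convexity, the mean vectors of $H_o^0$ and $H_o^1$ lie on opposite sides of the bisector of a closest pair, each at distance at least $\sqrt{2u}$ from it. Under any instance in either set, the test for $o$ therefore errs with probability at most $e^{-u}$. If $\hat x$ is not an $\epsilon$-solution, then $\theta\in H_o^0$ for some $o$. That objection is dismissed with probability at most $e^{-u}\le\delta'$.

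*Acceptance.* If the intervals of the plan hold, every positive gap satisfies $\zeta_{o,h}\le t_{o,h}-\langle v_{o,h},h\rangle$. Hence $\theta\in H_o^1$ for all $o$.

Take $\theta^0\in H_o^0$ and $\theta^1\in H_o^1$, and put $g=\theta^0-\theta^1\in\Theta_2$. Setting to zero the components of $g$ with $\zeta_{o,h}=0$ gives a feasible point of (7) and does not increase $\|g\|_{\bar w}$. Thus $\|g\|_{\bar w}^2\ge1/16$.

To pass from $\bar w$ to $n$, we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent positive semidefinite matrices of dimension at most $N$ have norms at most $1/\tau$, and their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-Ne^{-\tau/8}$.

Fix $h$. The matrix $\tau I+A_h(n)$ has mean

$$B=\tau(I+A_h(D))+\kappa A_h(\bar w).$$

It is a sum of $\tau$ copies of $I+A_h(D)$ and of independent terms that each equal either $0$ or some $\phi_h(x)\phi_h(x)^\top/\sigma_h^2$. After conjugation by $B^{-1/2}$, every summand has norm at most $1/\tau$, by (3). So, with probability at least $0.99$,

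$$\tau I+A_h(n)\succeq\tfrac\kappa2A_h(\bar w)\quad\text{for all }h.$$

On this event,

$$\|g\|_n^2\ge\frac\kappa2\|g\|_{\bar w}^2-\tau\sum_h\|g_h\|^2\ge\frac\kappa{32}-4\tau M=8u.$$

Hence TEST does not give up. It then dismisses all objections, except with probability at most $(N+M)e^{-u}\le0.01$. ∎

**Theorem 3.6.** Each epoch runs TEST at most once. By Lemma 3.5, the probability of a wrong answer is at most $\sum_i\delta/(2i^2)<\delta$.

*Cost of an epoch.* Put $\Lambda_0=\log(N+M)$. Each search has $O(\Lambda_0)$ rounds and returns $O(\Lambda_0)$ candidates. Each plan has $O(\Lambda_0)$ rounds. An epoch therefore calls LEARN $O(\Lambda_0^2)$ times per function. By Lemmas 3.1 and 3.5, the expected cost of epoch $i$, given that it is reached, is

$$O\Big(2^i\log\frac1\delta+2^iM\Lambda_0^3(i+\Lambda_0)+W\Lambda_0^2\Big). \tag{12}$$

*Success of an epoch.* An epoch uses $O((N+M)^4)$ targets. Each call of LEARN uses fresh data, so Lemma 3.1(2) applies conditionally on the past. Choose the absolute constant $A_0$ so that all intervals in an epoch hold with probability at least $0.99$.

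Let $i\ge i_0=\lceil\log_2(2+\Gamma_\epsilon)\rceil$. Some claim $(\eta,G,a)$ has a certificate of cost at most $2^i$. Suppose the intervals hold. By Lemma 3.3, SEARCH$(\eta)$ retains $a$ until it reaches a set with $|S\cap G|\ge|S|/16$. This happens at the latest when $|S|\le16$. The probability that the 64 draws from the first such set all miss $G$ is at most $(15/16)^{64}<0.02$.

If some candidate lies in $G$, Lemma 3.4 shows that a plan succeeds, either for that candidate or for an earlier one. By Lemma 3.5, TEST then accepts with probability at least $0.98$. Thus each epoch $i\ge i_0$ fails to return with conditional probability at most $0.05<1/8$.

Epoch $i_0+j$ is therefore reached with probability at most $8^{-j}$. Summing (12), with $2^{i_0}=O(1+\Gamma_\epsilon)$ and $i_0,\Lambda_0=O(\Lambda)$, gives (8). ∎

## F Proofs of the Lower Bounds

**Lemma F.1.** *Let an algorithm be $\delta$-sound on $\Theta_1$, and let $\theta,\theta'\in\Theta_1$ have no common $\epsilon$-solution. Interrupt the algorithm at a bounded stopping time. If the KL divergence between the interrupted runs is at most $1/8$ in at least one direction, then under $\theta$ it is interrupted before returning with probability at least $1/2$.*

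*Proof.* By Pinsker's inequality, the total variation distance is at most $1/4$. Under $\theta'$, the algorithm returns an $\epsilon$-solution of $\theta$ with probability at most $\delta$. Under $\theta$, it therefore does so before the interruption with probability at most $\delta+1/4$. It returns any other input with probability at most $\delta$. Finally, $2\delta+1/4\le1/2$. ∎

**Theorem 4.1.** The kernels are strictly positive definite on a finite set. So there is $t>0$ such that every function bounded by $t$ has norm at most $1$ in every $\mathcal H_h$.

Fix two inputs $x_1,x_2$. Let $f(x_1)=t$, $f(x_2)=0$, and $f=-t$ elsewhere. Index the constraints by $j$, write $\ell_j=\ell_{c_j}(x_1)$, and set $\Delta_j=\sigma_{c_j}\sqrt{\ell_j/L}$. For large $L$, every $\Delta_j$ is at most $t$.

In the instance $\theta^0$, let $c_j(x_1)=\Delta_j$ and $c_j=t$ elsewhere. The instance $\theta^j$ differs only in that $c_j(x_1)=-\Delta_j$. The $0$-solution is $x_1$ in $\theta^0$, and $x_2$ in each $\theta^j$ with $j\ge1$.

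*Certificate cost.* Adding $\Delta_j$ to $c_j(x_1)$ makes $x_1$ feasible in $\theta^j$. Every certificate must therefore assign at least $\sigma_{c_j}^2/\Delta_j^2$ samples to that query, at cost $L$.

Conversely, those samples keep $x_1$ infeasible under every perturbation with $\|g\|_w<1$. Adding $4\sigma_h^2/t^2$ samples to every query forces $|g_h(x)|<t/2$ everywhere, and so certifies $x_2$. The added cost does not depend on $L$. Hence $L\le\Gamma_0(\theta^j)\le2L$ for large $L$.

*Search cost.* Interrupt the algorithm just before its spending would exceed $T=mL/16$. Under $\theta^0$, some query $(c_j,x_1)$ receives expected spending at most $T/m$. Each sample of it contributes $(2\Delta_j)^2/(2\sigma_{c_j}^2)=2\ell_j/L$ to the KL divergence from $\theta^0$ to $\theta^j$. The divergence is thus at most $2T/(mL)=1/8$. By Lemma F.1, the expected cost on $\theta^j$ is at least $T/2=mL/32$.

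Applying (9) to the uninterrupted algorithm, with instance $\theta^j$ and alternative $\theta^0$, shows that this cost is also at least $\frac L2\log\frac1{2.4\delta}$. The theorem follows from $\Gamma_0\le2L$. ∎

**Proposition 4.2.** Let $f=0$ with the zero kernel. Give the constraint the identity kernel and threshold $1/2$, and let all noise levels be $1$. In $\theta^j$, the constraint is the indicator of $x_j$, and $x_j$ is the only $\epsilon$-solution. The instance $c=0$ has no $\epsilon$-solution.

Interrupt the algorithm just before its spending would exceed $N/4$. Under $c=0$, some query $(c,x_j)$ is made at most $1/4$ times in expectation. The KL divergence to $\theta^j$ is then at most $1/8$, and Lemma F.1 gives expected cost at least $N/8$ on $\theta^j$.

For part 1, two samples at $x_j$ force the perturbed constraint to satisfy $c'(x_j)>1-1/\sqrt2>1/4$. No input can have an objective advantage of $1/4$, because $\mathcal H_f=\{0\}$.

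For part 2, one hundred samples force $c'(x_j)>0.9$. If also $\|c'\|\le1$, every other value of $c'$ is below $\sqrt{0.19}<1/2$, so $x_j$ is the only feasible input. ∎

**Proposition 4.3.** Let $\mathcal X=\{x_1,x_2,x_3\}$, with unit noise and threshold $0$. Let $k_f=\mathrm{diag}(1,1,0)$ and $f=(1/2,1/4,0)$. Let $\mathcal H_c$ consist of the vectors $(\xi p,q,p)$, with squared norm $p^2+q^2$. The instance $\theta$ has $p=-1/2$ and $q=1/2$, so its $0$-solution is $x_2$.

Four samples of $c$ at each of $x_2$ and $x_3$ certify that $q>0$ and $p<0$. Hence $\Gamma_0\le8$.

Whenever the confidence bounds hold, $x_2$ is optimistically feasible and its upper bound is at least $1/4$. The upper bound at $x_3$ is always $0$. So $x_3$ is queried with probability at most $\delta$.

Let $\theta'$ have $p=0$ instead. Then $x_1$ is feasible, and $x_2$ is not a $0$-solution. Interrupt the algorithm just before it queries $x_3$ or its spending would exceed $\xi^{-2}$. The KL divergence between the interrupted runs is at most $\xi^{-2}(\xi/2)^2/2=1/8$. By Lemma F.1, the cost on $\theta$ exceeds $\xi^{-2}$ with probability at least $1/2-\delta\ge3/8$. ∎
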